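\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\Sb}{\s^{\mathrm{bias}}_B}
\newcommand{\Gb}{\G^{\mathrm{bias}}_B}
\newcommand{\GL}{GL^{+}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Universal approximation property of ODENet and ResNet\\ with a frozen weight matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

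\begin{document}
\maketitle

\begin{abstract}
We ask which matrices $B$ can be frozen in the ODENet $x'=\alpha(t)\odot\bs(Bx+\gamma(t))$ on $\R^N$, $N\ge2$, without losing the universal approximation property. Suppose that only the biases are trained and that the activation function is monotone, such as ReLU or $\tanh$. We prove that the network is universal in $L^p$ if and only if it can approximately steer pairs of points and $B$ has a negative diagonal entry. It is universal in the sup-norm if and only if $B$ also has a positive diagonal entry. A random matrix fails with probability asymptotic to $2^{-N}$ and $2^{1-N}$, respectively. If $\alpha$ is trained as well, or if the activation function is GELU or Swish, the criterion in both norms is that $B$ is invertible and irreducible with a nonzero diagonal entry. The approximation results carry over to ResNet.
\end{abstract}

\section{Introduction}

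A residual network, or ResNet \cite{HZRS}, transforms an input $\xi\in\R^N$ by the iteration
\[
x^{(l+1)}=x^{(l)}+\tau f^{(l)}(x^{(l)})\quad(l=0,\dots,L-1),\qquad x^{(0)}=\xi .
\]
For a small step $\tau$, it is modeled by the initial value problem
\begin{equation}\label{ode}
x'(t)=f(x(t),t)\quad(0\le t\le T),\qquad x(0)=\xi,
\end{equation}
and the map $\xi\mapsto x(T)$ is known as an ODENet \cite{CRBD}. Kimura, Matsui and Mizuno \cite{KMM} considered the vector fields
\begin{equation}\label{hadamard}
\alpha(t)\odot\bs(\beta(t)x+\gamma(t)),
\end{equation}
in which the gain $\alpha$ and the bias $\gamma$ are vectors, $\beta$ is a square matrix, and the product $\odot$ and the activation $\bs$ act componentwise. They proved that these fields have the universal approximation property (UAP): their ODENets approximate the ODENet of any Lipschitz vector field, both in the sup-norm and in $L^p$.

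In \eqref{hadamard}, the coordinates interact only through $\beta$. This suggests the following question. \emph{Suppose that $\beta(t)\equiv B$ is given in advance and is the same in all layers. For which $B$ do the two approximation theorems survive, and for which $B$ do they survive when $\alpha$ is frozen too?}

Several UAP theorems are known for ODENets with time-dependent weight matrices \cite{LLS,RBZ,TG}. General criteria are available for families of vector fields that are invariant under affine transformations \cite{CLLS} or contain all affine fields \cite{DC,CT}. In particular, Cai and Tai \cite{CT} recently characterized the fields $\psi$ for which $x'=A(t)x+b(t)+\alpha(t)\psi(x)$ has UAP. In \cite{AS,CLT}, the vector fields are fixed, but they are chosen for the purpose and can be run in both directions. Bias-only training is used in practice \cite{BitFit}. Williams et al.\ \cite{Wil} proved that it is universal for random weights when the width grows with the target and the accuracy; see \cite{GRP} for trained gains and biases. At fixed width, Sontag and Sussmann \cite{SS} showed that $x'=\tanh(Bx+\gamma(t))$ can steer a single point anywhere, whatever $B$ is.

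In this paper, we answer the question by necessary and sufficient conditions on $B$. The width is $N$, and there is no linear input or output layer. With biases only and a monotone activation function, there are exactly two obstructions: the motion of pairs of points and the change of volume. The conditions do not depend on the activation function, and they distinguish the sup-norm from $L^p$. By contrast, for general control systems, even the ability to steer every finite set does not imply UAP \cite{CLLS}. We also treat trained gains, where three different closures occur, and the nonmonotone activation functions GELU and Swish.

The main difficulty is that a network without gains cannot reverse its vector field. For the sup-norm, we recover reversibility from a property of open matrix semigroups. It is a version, for matrices of arbitrary positive determinant, of a theorem of San Martin and Tonelli \cite{ST} (see also \cite{CCSV}). For $L^p$, reversibility can actually fail, since UAP may hold although every layer decreases volume. We then move the unavailable linear maps through the nonlinear layers and absorb them into a matrix of rank one.

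Section \ref{sec2} fixes the setting and Section \ref{sec3} states the results. Section \ref{sec4} collects the tools, and Section \ref{sec5} proves the theorems. Explicit tests for steering pairs of points are proved in Appendix \ref{app}.

\section{ODENet with a frozen matrix and universal approximation property}\label{sec2}

Throughout, $N\ge2$, $T>0$, $1\le p<\infty$, and $D\subset\R^N$ is compact with nonempty interior. Let $\F$ be the set of continuous $f:\R^N\times[0,T]\to\R^N$ that are Lipschitz in $x$, uniformly in $t$. We write $S_f(T)\xi=x(T)$ for the solution of \eqref{ode}, and $\s(\F')=\{S_f(T)\mid f\in\F'\}$ for $\F'\subset\F$. The flow of an autonomous Lipschitz field $u$ is denoted by $e^{tu}$. We identify matrices with linear maps. The group $\GL$ of real $N\times N$ matrices with positive determinant is connected, so $\GL\subset\s(\F)$.

We always assume that the activation function $\sigma:\R\to\R$ is Lipschitz and has limits
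\begin{equation}\label{asmp}
\sigma_-\coloneqq\sigma(-\infty)\in\R,\qquad \sigma_+\coloneqq\sigma(+\infty)\in(\sigma_-,+\infty].
\end{equation}
ReLU, softplus, ELU, the sigmoid function and $\tanh$ are nondecreasing examples. GELU and Swish are nonmonotone examples.

\begin{definition}[ODENet with a frozen matrix]
For $B\in\R^{N\times N}$, we set
\begin{align*}
\h_B&\coloneqq\{\alpha(t)\odot\bs(Bx+\gamma(t))\mid\alpha,\gamma\in C^0([0,T];\R^N)\},\\
\Sb&\coloneqq\{S_h(T)+d\mid h=a\,\bs(Bx+\gamma(t)),\ a>0,\ \gamma\in C^0([0,T];\R^N),\ d\in\R^N\}.
\end{align*}
\end{definition}

The constant $a$ only rescales time, so it represents the depth. The output bias $d$ is needed when $\sigma\ge0$, because the coordinates can then only increase. It can be omitted if $\sigma_-<0<\sigma_+$ (Remark \ref{rem:out}).

\begin{definition}[Universal approximation property]
Let $X$ be $C^0$ or $L^p$. A set of maps has UAP in $X$ if its closure in $X(D;\R^N)$ contains $\s(\F)$.
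\end{definition}

UAP in $C^0$ implies UAP in $L^p$. Let $b_i^\top$ be the $i$th row of $B$, and put
\[
X_i\coloneqq e_ib_i^\top,\qquad
\Gamma\coloneqq\{e^{t_nX_{i_n}}\cdots e^{t_1X_{i_1}}\mid n\ge1,\ t_k\ge0,\ 1\le i_k\le N\}\subset\GL .
\]

\begin{definition}[Two-point controllability]
The matrix $B$ is two-point controllable if $\Gamma z$ is dense in $\R^N$ for every $z\ne0$.
\end{definition}

This condition does not involve $\sigma$. For nondecreasing $\sigma$, Lemmas \ref{lem:fields} and \ref{lem:diff} show that it holds exactly when $\Sb$ can send any two distinct points arbitrarily close to any two prescribed points.

Finally, $B$ is \emph{irreducible} if there is no nonempty proper subset $J\subset\{1,\dots,N\}$ such that $B_{ij}=0$ for all $i\notin J$ and $j\in J$.

\section{Main theorems}\label{sec3}

\begin{theorem}[UAP with biases only]\label{thm:bias}
Let $\sigma$ be nondecreasing.
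\begin{enumerate}
\item[(a)] $\Sb$ has UAP in $C^0$ if and only if $B$ is two-point controllable and $\min_iB_{ii}<0<\max_iB_{ii}$.
\item[(b)] $\Sb$ has UAP in $L^p$ if and only if $B$ is two-point controllable and $\min_iB_{ii}<0$. In this case, $\Sb$ is dense in $L^p(D;\R^N)$.
\end{enumerate}
\end{theorem}

Two-point controllability can often be read off from four entries of $B$.

\begin{proposition}\label{prop:test}
If $B$ is invertible and irreducible, and
\begin{equation}\label{osc}
B_{ij}B_{ji}<-|B_{ii}B_{jj}|\quad\text{for some }i\ne j,
\end{equation}
then $B$ is two-point controllable. For $N=2$, two-point controllability is equivalent to \eqref{osc}. A symmetric matrix is never two-point controllable.
\end{proposition}

\begin{remark}
Let $\sigma$ be nondecreasing. For the matrices
\[
\begin{pmatrix}1&-2\\2&-1\end{pmatrix},\qquad
\begin{pmatrix}-1&-2\\2&-1\end{pmatrix},\qquad
\begin{pmatrix}1&-2\\2&1\end{pmatrix},
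\]
the set $\Sb$ has UAP in both norms, in $L^p$ only, and in neither norm, respectively. For $N\ge3$, we do not claim that \eqref{osc} is necessary, and we do not have a finite algebraic test equivalent to two-point controllability.
\end{remark}

\begin{theorem}[Random matrices]\label{thm:random}
Let $\sigma$ be nondecreasing. Let the entries of $B$ be independent, with a fixed common law that has no atoms and is symmetric about $0$. For every $\rho>0$, as $N\to\infty$,
\begin{align*}
\mathbb P(\Sb\text{ does not have UAP in }C^0)&=2^{1-N}+O(\rho^N),\\
\mathbb P(\Sb\text{ does not have UAP in }L^p)&=2^{-N}+O(\rho^N).
\end{align*}
\end{theorem}

When the gains are trained, the sign conditions disappear. We distinguish three types of invertible matrices $B$ and attach a class $\F_B\subset\F$ to each.
\begin{enumerate}
\item[(I)] Some $B_{ii}$ is nonzero. We put $\F_B=\F$.
\item[(II)] $\Omega=\Delta B$ is skew-symmetric for some invertible real diagonal matrix $\Delta$. Then $\F_B$ consists of the Hamiltonian fields, that is, those $f$ for which $\Omega f(\cdot,t)$ is a gradient for each $t$.
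\item[(III)] Neither (I) nor (II) holds. Then $\F_B$ consists of the divergence-free fields.
\end{enumerate}

\begin{theorem}[UAP with gains and biases]\label{thm:gain}
If $B$ is invertible and irreducible, then
\[
\overline{\s(\h_B)}^{C^0(D;\R^N)}=\overline{\s(\F_B)}^{C^0(D;\R^N)}.
\]
For either choice of norm, $\s(\h_B)$ has UAP if and only if $B$ is invertible and irreducible and has a nonzero diagonal entry.
\end{theorem}

For some nonmonotone activation functions, the biases can imitate the gains.

\begin{theorem}[GELU and Swish]\label{thm:gelu}
Suppose that for some $q>0$,
\begin{equation}\label{laplace}
\int_\R(\sigma(y)-\sigma_-)e^{-qy}\,dy=0,
\end{equation}
where the integral converges absolutely. Then $\Sb$ and $\s(\h_B)$ have the same closure in $C^0(D;\R^N)$, so Theorem \ref{thm:gain} holds for $\Sb$. Swish satisfies \eqref{laplace} with $q=1/2$, and GELU satisfies it with $q=1$.
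\end{theorem}

\begin{theorem}[UAP for ResNet]\label{thm:res}
Suppose that $\Sb$ has UAP in $X$. Let $F$ belong to the closure of $\s(\F)$ in $X(D;\R^N)$, and let $\epsilon>0$. For every sufficiently small $\tau>0$, there are $L\in\mathbb N$ and $\gamma_0,\dots,\gamma_{L-1},d\in\R^N$ such that
\[
x^{(l+1)}=x^{(l)}+\tau\bs(Bx^{(l)}+\gamma_l),\qquad x^{(0)}=\xi,
\]
satisfies $\|x^{(L)}+d-F\|_{X(D;\R^N)}<\epsilon$. If $\s(\h_B)$ has UAP in $X$, the same holds with $d=0$ and increments $\tau\alpha_l\odot\bs(Bx^{(l)}+\gamma_l)$.
\end{theorem}

\section{Preliminary results}\label{sec4}

We use two classical theorems. The first is Cartan's classification of the irreducible linear Lie algebras of infinite type.

\begin{theorem}[\cite{GQS}]\label{thm:cartan}
A complex Lie subalgebra of $\mathfrak{gl}(N,\C)$ that acts irreducibly and contains a matrix of rank one is $\mathfrak{gl}(N,\C)$, $\mathfrak{sl}(N,\C)$, $\mathfrak{sp}(\Omega)$ or $\mathfrak{sp}(\Omega)\oplus\C I$. Here $\Omega$ is invertible and skew-symmetric, and $\mathfrak{sp}(\Omega)=\{X\mid\Omega X\text{ is symmetric}\}$.
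\end{theorem}

\begin{theorem}[\cite{Kre}]\label{thm:krener}
If finitely many matrices $Y_i$ generate the Lie algebra $\mathfrak{gl}(N,\R)$, then the semigroup generated by the $e^{tY_i}$, $t\ge0$, has nonempty interior in $\GL$.
\end{theorem}

The next lemma is a form of the saturation technique of control theory \cite{JK}; compare the averaging argument in \cite{KMM} and \cite[Lemma 3.3]{CT}. Spaces of continuous functions on $\R$ or $\R^N$ carry the topology of locally uniform convergence, for which composition is continuous. A \emph{closed semigroup} is a closed set $\G\subset C^0(\R^N;\R^N)$ that contains $\id$ and is stable under composition. Let $\W(\G)$ be the set of continuous fields $u$ such that, for every compact $K$,
\[
\inf_{G\in\G}\|G-\id-su\|_{C^0(K)}=o(s)\qquad(s\downarrow0).
\]

\begin{lemma}\label{lem:cone}
Let $\G$ be a closed semigroup.
\begin{enumerate}
\item[(i)] $\W(\G)$ is a closed convex cone.
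\item[(ii)] A Lipschitz field $u$ lies in $\W(\G)$ if and only if $e^{tu}\in\G$ for all $t\ge0$. If $f\in\F$ and $f(\cdot,t)\in\W(\G)$ for all $t$, then $S_f(T)\in\G$.
\item[(iii)] If $g(x)=Ax+d$ and $g^{-1}$ lie in $\G$, and $u\in\W(\G)$, then $Au\circ g^{-1}\in\W(\G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Closedness and stability under nonnegative multiples follow from the definition. If $G_1=\id+su_1+o(s)$ on $K$ and $G_2=\id+su_2+o(s)$ on a compact neighborhood of $K$, then $G_2\circ G_1=\id+s(u_1+u_2)+o(s)$ on $K$.

(ii) One direction follows from $e^{su}=\id+su+O(s^2)$. For the other, let $K'$ be the closed $1$-neighborhood of the trajectories from $K$ up to time $t>0$. Given $\eta>0$, take $n$ large, $s=t/n$, and $G\in\G$ with $\|G-e^{su}\|_{C^0(K')}\le\eta s$. The errors $r_k=\|G^k-e^{ksu}\|_{C^0(K)}$ satisfy $r_{k+1}\le e^{s\Lip(u)}r_k+\eta s$ as long as $r_k\le1$. Hence $r_n\le\eta te^{t\Lip(u)}$ for small $\eta$, and $e^{tu}\in\G$. The last assertion follows by freezing $f$ on short time intervals \cite[Section 5.1]{KMM}.

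(iii) Consider $g\circ G\circ g^{-1}$.
\end{proof}

Let $\G_B$ and $\Gb$ be the closures of $\s(\h_B)$ and $\Sb$ in $C^0(\R^N;\R^N)$.

\begin{lemma}\label{lem:fields}
The sets $\G_B$ and $\Gb$ are closed semigroups that contain $\Gamma$ and all translations. The cone $\W(\Gb)$ contains the fields
\begin{equation}\label{fields}
\sigma(b_i\cdot x+c)e_i,\qquad X_ix\qquad(c\in\R,\ 1\le i\le N).
\end{equation}
The cone $\W(\G_B)$ contains these fields and their negatives.
\end{lemma}
\begin{proof}
An intermediate translation by $d$ can be moved to the output by adding $Bd$ to all later biases. After rescaling time, the composition of two networks is therefore a network of the same kind with piecewise continuous parameters. Approximate these parameters in $L^1$ by uniformly bounded continuous ones. The flows then converge locally uniformly by Gronwall's inequality \cite[Section 5.3]{KMM}. Taking $\alpha=0$ gives $\id\in\G_B$, and letting $a\to0$ shows that $\Gb$ contains all translations. Thus both sets are closed semigroups.

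The cone $\W(\Gb)$ contains $\bs(Bx+\gamma)$ and the constant fields. Letting $\gamma_j\to-\infty$ for $j\ne i$ and subtracting a constant gives the first field in \eqref{fields}. The cone $\W(\G_B)$ contains this field with both signs by definition. By \eqref{asmp} and the Lipschitz condition, as $R\to\infty$,
\[
\phi_R(y)\coloneqq\frac{\sigma(y+R)-\sigma(y-R)}{\sigma(R)-\sigma(-R)}\to1,\qquad
\int_{-R}^R\frac{\sigma(y+c)-\sigma(c)}{\sigma(R)-\sigma(-R)}\,dc=\int_0^y\phi_R(s)\,ds\to y,
\]
locally uniformly. The first limit gives $\pm e_i\in\W(\G_B)$. The second gives $X_ix\in\W(\Gb)$ and $\pm X_ix\in\W(\G_B)$. Lemma \ref{lem:cone}(ii) completes the proof.
\end{proof}

\begin{remark}\label{rem:out}
Let $\sigma_-<0<\sigma_+$ and $\mathbf 1=\sum_ie_i$. The networks with $d=0$ also have a closed semigroup as their closure. Letting all biases tend to $\pm\infty$ and normalizing, we find $\pm\mathbf 1$ in its cone. This cone then contains $(\sigma(b_i\cdot x+c)-\sigma_-)e_i$, hence $e_i$, and hence $-e_i=-\mathbf 1+\sum_{j\ne i}e_j$. So the closure is again $\Gb$.
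\end{remark}

We let $\GL$ act on pairs of vectors by $A\cdot(v,w)=(Av,A^{-\top}w)$. Conjugation by $A$ turns the field $\phi(w\cdot x)v$ into the field with the same $\phi$ and the pair $A\cdot(v,w)$. The action preserves $w\cdot v$ and is transitive on the pairs with a given nonzero value of $w\cdot v$. Indeed, one can send $v$ to $v'$ and $w^\perp$ to $w'^\perp$, and adjust the orientation on $w^\perp$.

The next lemma adapts the differentiation argument of \cite{LLPS} to cones. When both signs of the nonlinear field are available, part (ii) is contained in \cite[Theorem 2.7]{CT}.

\begin{lemma}\label{lem:ridge}
\begin{enumerate}
\item[(i)] A closed convex cone $\mathcal C\subset C^0(\R)$ that contains all affine functions and all functions $\lambda\sigma(\lambda y+c)$, $\lambda,c\in\R$, equals $C^0(\R)$.
\item[(ii)] Let a closed semigroup $\G$ contain $\GL$ and all translations. If $\sigma(w_0\cdot x)v_0\in\W(\G)$ and $w_0\cdot v_0\ne0$, then $\s(\F)\subset\G$.
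\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\psi$ be the convolution of $\sigma$ with a nonnegative mollifier. Then $\lambda\psi(\lambda y+c)\in\mathcal C$. By \eqref{asmp}, $\psi$ is not a polynomial, and its derivatives of positive order are bounded. For $k\ge3$, the function $\psi^{(k)}$ takes both signs, because the bounded nonconstant function $\psi^{(k-2)}$ is neither convex nor concave.

Suppose that $\mathcal C$ contains all polynomials of degree less than $k$, where $k\ge2$. From $\lambda\psi(\lambda y+c)$ subtract its Taylor polynomial of degree $k-1$, divide by $|\lambda|^{k+1}$, and let $\lambda\to\pm0$. This gives $(\pm1)^{k+1}\psi^{(k)}(c)y^k\in\mathcal C$. We obtain both signs of $y^k$, from the sign of $\lambda$ if $k=2$ and from the choice of $c$ if $k\ge3$. By induction, $\mathcal C$ contains all polynomials.

(ii) Let $w\cdot v=w_0\cdot v_0$ and $\mathcal C=\{\phi\mid\phi(w\cdot x)v\in\W(\G)\}$. This cone contains the affine functions. By Lemma \ref{lem:cone}(iii), applied with the pair $(v/\lambda,\lambda w)$ and a translation, it contains $\lambda^{-1}\sigma(\lambda y+c)$ for $\lambda\neq0$. Hence $\mathcal C=C^0(\R)$. Rescaling $v$ and passing to limits gives $\phi(w\cdot x)v\in\W(\G)$ for all $\phi,v,w$. The powers $(w\cdot x)^k$ span all polynomials, so $\W(\G)$ contains every continuous field. Now apply Lemma \ref{lem:cone}(ii).
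\end{proof}

We next determine which linear maps are available. Let $\mathfrak l$ be the real Lie algebra generated by $X_1,\dots,X_N$.

\begin{lemma}\label{lem:lie}
The $X_i$ have no common invariant subspace other than $0$ and $\R^N$ if and only if $B$ is invertible and irreducible. In that case, $\mathfrak l$ is $\mathfrak{gl}(N,\R)$ for type (I), the real symplectic algebra of $\Omega$ for type (II), and $\mathfrak{sl}(N,\R)$ for type (III).
\end{lemma}
\begin{proof}
A line in $\ker B$ is invariant. So is $\operatorname{span}\{e_j\mid j\in J\}$ if $J$ violates irreducibility. Conversely, let $B$ be invertible and irreducible, and let $V\ne0$ be a real or complex invariant subspace. Since $X_iz=(b_i\cdot z)e_i$, the space $V$ contains some $e_j$. Since $X_ie_j=B_{ij}e_i$, it contains every $e_i$.

Theorem \ref{thm:cartan} thus applies to $\mathfrak l\otimes\C$. For type (I), some $X_i$ has nonzero trace and spectrum $(B_{ii},0,\dots,0)$. The spectrum of an element of $\mathfrak{sp}(\Omega)\oplus\C I$, counted with multiplicity, is symmetric about a point. This is possible for $X_i$ only if $N=2$, in which case that algebra is $\mathfrak{gl}(2,\C)$. So $\mathfrak l=\mathfrak{gl}(N,\R)$.

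For type (II), $\Omega e_i=-\Delta_{ii}b_i$, so every $\Omega X_i$ is symmetric. Thus $\mathfrak l$ is contained in the symplectic algebra, and equality follows from the dimensions in Theorem \ref{thm:cartan}.

For type (III), all $X_i$ are traceless, and it remains to exclude $\mathfrak l\otimes\C=\mathfrak{sp}(\Omega)$. In that case, the symmetry of $\Omega e_ib_i^\top$ gives $\Omega e_i=-\Delta_{ii}b_i$ for an invertible complex diagonal matrix $\Delta$. Hence $\Delta B=\Omega$. For a generic $\zeta\in\C$, the matrix $\operatorname{Re}(\zeta\Delta)$ is invertible and $\operatorname{Re}(\zeta\Delta)B$ is skew-symmetric. So $B$ would be of type (II).
\end{proof}

The following lemma is the main tool for Theorem \ref{thm:bias}. Parts (i) and (ii) are in the spirit of \cite{ST} and of the construction of homotheties in \cite{BDP}. We give a direct proof.

\begin{lemma}\label{lem:semi}
Let $B$ be two-point controllable, and let $B_{jj}<0$ for some $j$.
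\begin{enumerate}
\item[(i)] For each $A\in\GL$, we have $\kappa A\in\Gamma$ for all sufficiently small $\kappa>0$.
\item[(ii)] If also $B_{ii}>0$ for some $i$, then $\Gamma=\GL$.
\item[(iii)] If $w\cdot v=w'\cdot v'\ne0$, then $g\cdot(v,w)=(v',w')$ for some $g\in\Gamma$.
\item[(iv)] The closure $\overline\Gamma$ in $\R^{N\times N}$ contains every matrix of rank one.
\end{enumerate}
\end{lemma}
\begin{proof}
Two-point controllability excludes nontrivial invariant subspaces. By Lemma \ref{lem:lie} and Theorem \ref{thm:krener}, the interior $O$ of $\Gamma$ is nonempty. Clearly $\Gamma O\cup O\Gamma\subset O$. For $z,z'\ne0$, the dense set $\Gamma z$ meets the open set $O^{-1}z'$. Therefore
\begin{equation}\label{trans}
Oz=\R^N\setminus\{0\}\qquad(z\ne0).
\end{equation}

(i) We first find $H\in O$ with $\det H<1$ and eigenvalues $\mu_1>\dots>\mu_N>0$. Multiply an element of $O$ by $e^{tX_j}$ to make its determinant less than $1$. Perturb it so that its eigenvalues are distinct and have arguments in $\pi\mathbb Q$. A power is then diagonalizable over $\R$ with positive eigenvalues, and a further perturbation makes them distinct.

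In this part, we write matrices in an eigenbasis of $H$, ordered as above. By \eqref{trans}, some $g\in O$ has first column $(0,\dots,0,1)^\top$. After perturbing the other columns, we may assume that
\[
m_k\coloneqq\det(g_{rs})_{1\le r\le k-1,\ 2\le s\le k}\ne0\qquad(2\le k\le N-1).
\]
Put $m_1=1$. For $y\in\R^{N-1}$, let $g(y)$ be $g$ with its first column replaced by $(y_1,\dots,y_{N-1},1)^\top$. The sum of the principal minors of order $k$ of $H^ng(y)$, divided by $(\mu_1\cdots\mu_k)^n$, is
\[
P_{k,n}(y)=\sum_{|J|=k}\Bigl(\frac{\prod_{r\in J}\mu_r}{\mu_1\cdots\mu_k}\Bigr)^n\det g(y)_{J,J}\qquad(1\le k\le N-1).
\]
This is an affine function of $y$. As $n\to\infty$, its coefficients converge to those of the term $J=\{1,\dots,k\}$. That term equals $\pm m_ky_k$ plus a linear combination of $y_1,\dots,y_{k-1}$. The limiting system is therefore linear, triangular and invertible. Hence there are $y^{(n)}\to0$ such that $P_{k,n}(y^{(n)})=0$ for all $k\le N-1$ and all large $n$.

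For large $n$, the matrix $M_n=H^ng(y^{(n)})$ lies in $O$ and has characteristic polynomial $t^N+(-1)^N\det M_n$. By the Cayley--Hamilton theorem,
\[
(\det M_n)^2I=M_n^{2N}\in O .
\]
Since $\det M_n\to0$, the open additive semigroup $\Sigma=\{s\in\R\mid e^sI\in O\}$ contains a negative number, and hence a half-line $(-\infty,s_0)$. Moreover, the semigroup $(0,\infty)\cdot O$ contains a neighborhood of $I$, so it is the whole connected group $\GL$. These two facts prove (i).

(ii) Using $X_i$, we repeat the argument with $\det H>1$. Then $\Sigma$ also contains a positive number. Thus $\Sigma=\R$ and $O=\GL$.

(iii) By \eqref{trans}, there are a unit vector $z$ and $H\in O$ with $Hz=2z$. Adding $\epsilon zz^\top$ to $H$ shifts this eigenvalue and leaves the other $N-1$ unchanged. So we may assume that $Hz=\mu z$ with $\mu>1$ algebraically simple. There is then $\zeta$ with $H^\top\zeta=\mu\zeta$ and $\zeta\cdot z=w\cdot v$. Choose $A_1,A_2\in\GL$ with $A_1\cdot(v,w)=(z,\zeta)$ and $A_2\cdot(z,\zeta)=(v',w')$. The matrix $\mu^{-n}H^n$ fixes $(z,\zeta)$, so
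\[
g=(\mu^{-n/2}A_2)\,H^n\,(\mu^{-n/2}A_1)
\]
sends $(v,w)$ to $(v',w')$. By (i), $g\in\Gamma$ for large $n$.

(iv) The matrix $\Pi=\lim_{t\to\infty}e^{tX_j}=I-X_j/B_{jj}$ lies in the semigroup $\overline\Gamma$ and has kernel $\R e_j$. If $M\in\overline\Gamma$ has rank $k\ge2$, choose $g\in\Gamma$ that sends a vector in the range of $M$ to $e_j$. Then $\Pi gM$ has rank $k-1$. Thus $\overline\Gamma$ contains some $vw^\top\ne0$. By (i), multiplication on the right replaces $w$ by a positive multiple of any nonzero vector. By \eqref{trans}, multiplication on the left replaces $v$ by any nonzero vector.
\end{proof}

The last two lemmas give the obstructions.

\begin{lemma}\label{lem:diff}
If a subspace $V$ is invariant under all $X_i$, then $F(x+z)-F(x)\in V$ for all $F\in\s(\h_B)$, $x\in\R^N$ and $z\in V$. If $\sigma$ is nondecreasing, then $F(x+z)-F(x)\in\overline{\Gamma z}$ for all $F\in\Sb$ and $x,z\in\R^N$.
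\end{lemma}
\begin{proof}
The difference of two solutions satisfies $z'=\sum_i\lambda_i(t)X_iz$. Here $\lambda_i$ is $\alpha_i$ times a difference quotient of $\sigma$, and we set $\lambda_i=0$ where $b_i\cdot z=0$. The $\lambda_i$ are bounded and measurable, which proves the first assertion. In the second case, $\lambda_i\ge0$. Approximate them in $L^1$ by nonnegative step functions and apply the Lie--Trotter formula.
\end{proof}

\begin{lemma}\label{lem:obst}
Let $U\subset D$ be a closed ball with center $x_0$ and radius $r>0$.
\begin{enumerate}
\item[(i)] If $\mathcal A\subset C^0(\R^N;\R^N)$ has UAP in $L^p$ and $0<|z|<r$, then $\{F(x+z)-F(x)\mid F\in\mathcal A,\ x\in\R^N\}$ is dense in $\R^N$.
\item[(ii)] The diffeomorphisms with Jacobian at least $1$ do not have UAP in $L^p$.
\item[(iii)] The diffeomorphisms with Jacobian in $(0,1]$ do not have UAP in $C^0$.
\end{enumerate}
\end{lemma}
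\begin{proof}
(i) Given $A\in\GL$, take $F_n\in\mathcal A$ converging to $A$ almost everywhere on $U$. Since $U\cap(U-z)$ has positive measure, convergence holds at both $x$ and $x+z$ for some $x$. Then $F_n(x+z)-F_n(x)\to Az$, which is an arbitrary nonzero vector.

(ii) For such an $F$, the set $\{|F|\le\delta\}$ has measure at most that of a ball of radius $\delta$. Hence $\|F\|_{L^p(D)}$ has a positive lower bound independent of $F$. So $\kappa\,\id$ cannot be approximated for small $\kappa>0$.

(iii) Suppose that $\|F-2\,\id\|_{C^0(U)}\le r/2$. If $|y-2x_0|\le3r/2$, the map $x\mapsto x+(y-F(x))/2$ sends $U$ into itself, so it has a fixed point. Thus $F(U)$ contains a ball of radius $3r/2$, which contradicts the bound on the Jacobian.
\end{proof}

\section{Proofs of the main theorems}\label{sec5}

We begin with the necessary conditions, and then prove sufficiency in each case.

\subsection{Necessity in Theorems \ref{thm:bias} and \ref{thm:gain}}

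Suppose that $\s(\h_B)$ has UAP in $L^p$. By Lemmas \ref{lem:diff} and \ref{lem:obst}(i), there is no nontrivial invariant subspace. So $B$ is invertible and irreducible by Lemma \ref{lem:lie}. Likewise, if $\sigma$ is nondecreasing and $\Sb$ has UAP in $L^p$, then $\Gamma z$ is dense for small $z\ne0$. By scaling, $B$ is two-point controllable.

Mollifying $\sigma$ preserves monotonicity and changes a given flow map by a uniformly small amount. For the conditions on the diagonal, we may therefore take $\sigma$ smooth. The divergence of the vector field is then
\[
\sum_i\alpha_i(t)B_{ii}\,\sigma'(b_i\cdot x+\gamma_i(t)).
\]
If the diagonal vanishes, Liouville's formula shows that the Jacobian is $1$. If $\alpha_i\equiv a>0$ and $\sigma'\ge0$, the Jacobian is at least $1$ when all $B_{ii}\ge0$, and at most $1$ when all $B_{ii}\le0$. Parts (ii) and (iii) of Lemma \ref{lem:obst} give the remaining necessary conditions.

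\subsection{Proof of Theorem \ref{thm:bias}(a)}

Assume the conditions in (a). By Lemmas \ref{lem:fields} and \ref{lem:semi}(ii), the semigroup $\Gb$ contains $\GL$ and all translations. Its cone contains a field $\sigma(b_j\cdot x)e_j$ with $b_j\cdot e_j=B_{jj}\ne0$. Lemma \ref{lem:ridge}(ii) gives $\s(\F)\subset\Gb$. \qed

\subsection{Proof of Theorem \ref{thm:bias}(b)}

Let $B$ be two-point controllable with $B_{jj}<0$, and put $u(x)=\sigma(b_j\cdot x)e_j$. We write compositions as products. The semigroup $\Gb$ contains $\overline\Gamma$, the translations, and $e^{tu}$ for $t\ge0$. Let $\E$ be the semigroup generated by all of $\GL$, the translations, and these flows. By Lemma \ref{lem:ridge}(ii),
\begin{equation}\label{Edense}
\s(\F)\subset\overline\E .
\end{equation}

\emph{Step 1. For every $\Phi\in\E$, there are $A,A'\in\GL$ with $A\Phi\in\Gb$ and $\Phi A'\in\Gb$.}

We use induction on the number of generators, starting from $\id$. Note that a matrix fixing the pair $(e_j,b_j)$ commutes with $e^{tu}$.

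Suppose that $A\Phi\in\Gb$, and let $\Psi$ be a generator. If $\Psi(x)=Cx+d$, then
\[
(AC^{-1})\Psi\Phi=A\Phi+AC^{-1}d\in\Gb .
\]
If $\Psi=e^{tu}$, Lemma \ref{lem:semi}(iii) gives $g\in\Gamma$ such that $gA$ fixes $(e_j,b_j)$. Then
\[
(gA)\Psi\Phi=\Psi\,g\,(A\Phi)\in\Gb .
\]

Now suppose that $\Phi A'\in\Gb$. If $\Psi(x)=Cx+d$, then $\Phi\Psi(C^{-1}A')$ is the map $x\mapsto(\Phi A')(x+A'^{-1}d)$, which lies in $\Gb$. If $\Psi=e^{tu}$, choose $g\in\Gamma$ such that $A'g$ fixes $(e_j,b_j)$. Then $\Phi\Psi(A'g)=(\Phi A')\,g\,\Psi\in\Gb$.

\emph{Step 2. If $\Phi_1,\Phi_2\in\s(\F)$ and $M$ has rank one, then $\Phi_2M\Phi_1\in\Gb$.}

By \eqref{Edense}, we may assume that $\Phi_1,\Phi_2\in\E$. Take $A$ for $\Phi_1$ and $A'$ for $\Phi_2$ from Step 1. Then
\[
\Phi_2M\Phi_1=(\Phi_2A')\,(A'^{-1}MA^{-1})\,(A\Phi_1).
\]
The middle factor has rank one, so it lies in $\overline\Gamma$ by Lemma \ref{lem:semi}(iv).

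\emph{Step 3. The maps in Step 2 are dense in $L^p(D;\R^N)$.}

We contract cells to points and encode these points on a line, as in \cite{LLS,PYLS}. For $\delta>0$, tile $\R^N$ by cubes of side $\delta$ centered at the points of $\delta\mathbb Z^N$. It suffices to approximate a map $F$ that takes constant, pairwise distinct values $y_1,\dots,y_n$ on the cubes meeting $D$, since such maps are dense as $\delta$ varies. Let $z_1,\dots,z_n$ be the centers of these cubes.

Choose $M$ of rank one so that the points $Mz_k$ are distinct. Since $N\ge2$, they can be moved smoothly to the points $y_k$ without collisions. Extending their velocities by cutoff functions gives $\Phi_2\in\s(\F)$ with $\Phi_2(Mz_k)=y_k$ for all $k$.

Let $v(x)=-\sum_i\sin(2\pi x_i/\delta)e_i$. Its flow $e^{tv}\in\s(\F)$ preserves each cube, and every interior point of a cube converges to the center as $t\to\infty$. Thus $\Phi_2Me^{tv}\to F$ almost everywhere on $D$, with a uniform bound. By dominated convergence, the limit holds in $L^p$. \qed

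\subsection{Proof of Theorem \ref{thm:random}}

Two-point controllability is a Borel condition. Indeed, for each open ball, the matrices $B$ for which $\Gamma z$ meets that ball for every unit vector $z$ form an open set.

Almost surely, $B$ is invertible and has no zero entry. The conditions on the diagonal in Theorem \ref{thm:bias} fail with probabilities $2^{1-N}$ and $2^{-N}$. By Proposition \ref{prop:test}, it remains to show that \eqref{osc} fails with probability $O(\rho^N)$.

Choose $\delta\in(0,1)$ with $2\sqrt\delta\le\rho$, and $R$ with $\mathbb P(|B_{11}|>R)=\delta$. The probability that at least $N/2$ diagonal entries exceed $R$ in absolute value is at most $2^N\delta^{N/2}\le\rho^N$. Otherwise, at least $N(N-2)/8$ pairs $i<j$ satisfy $|B_{ii}B_{jj}|\le R^2$. Conditionally on the diagonal, these pairs satisfy \eqref{osc} independently, each with probability at least $\delta^2/2$. Hence \eqref{osc} fails with probability at most
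\[
\rho^N+(1-\delta^2/2)^{N(N-2)/8}=O(\rho^N).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:gain}}

Let $B$ be invertible and irreducible. We have $\h_B\subset\F_B$. This follows from $\Omega e_i=-\Delta_{ii}b_i$ for type (II), and from $B_{ii}=0$ for type (III). So it suffices to prove $\s(\F_B)\subset\G_B$.

By Lemma \ref{lem:fields}, $\G_B$ contains $e^{tX_i}$ for all $t\in\R$. These matrices generate the connected Lie group $\mathcal L$ with Lie algebra $\mathfrak l$. For type (I), $\mathcal L=\GL$, and Lemma \ref{lem:ridge}(ii) applies.

For the other types, let $v,w\ne0$ satisfy $vw^\top\in\mathfrak l$. This means $v\in\R\,\Omega^{-1}w$ for type (II), and $w\cdot v=0$ for type (III). There are $A\in\mathcal L$ and $s\ne0$ with $A\cdot(e_1,b_1)=(sv,w)$. For type (II), this follows from the transitivity of the symplectic group on nonzero vectors and the identity $\Omega A=A^{-\top}\Omega$. For type (III), send a basis of $b_1^\perp$ starting with $e_1$ to a basis of $w^\perp$ starting with $sv$, extend this map so that $A^\top w=b_1$, and choose $s$ so that $\det A=1$.

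By Lemma \ref{lem:cone}(iii), $\pm\sigma(w\cdot x+c)v\in\W(\G_B)$ for all $c$. The same holds with $\lambda w$ in place of $w$. The cone also contains $\pm v$ and $\pm(w\cdot x)v$. Lemma \ref{lem:ridge}(i) now gives
\begin{equation}\label{shear}
\phi(w\cdot x)v\in\W(\G_B)\qquad(\phi\in C^0(\R),\ vw^\top\in\mathfrak l).
\end{equation}

Linear combinations of the powers $(w\cdot x)^k$ are dense in $C^1_{\rm loc}(\R^N)$. For type (II), \eqref{shear} therefore gives $\Omega^{-1}\nabla P\in\W(\G_B)$ for all $P\in C^1(\R^N)$. For type (III), take $v=w_je_i-w_ie_j$, as in the shear decomposition of \cite{And}. This gives $(\partial_jP)e_i-(\partial_iP)e_j\in\W(\G_B)$. By Poincar\'e's lemma, every smooth divergence-free field is a sum of such fields, and Lipschitz ones follow by mollification. In both cases, Lemma \ref{lem:cone}(ii) yields $\s(\F_B)\subset\G_B$. \qed

\subsection{Proof of Theorem \ref{thm:gelu}}

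Put $\psi=\sigma-\sigma_-$. By \eqref{laplace}, $\int_\R\psi(y+c)e^{-qc}\,dc=0$, and this integral converges locally uniformly in $y$. Hence, for each $c_0\in\R$,
\[
\frac{e^{qc_0}}{2\delta}\int_{|c-c_0|>\delta}\psi(y+c)e^{-qc}\,dc\to-\psi(y+c_0)\qquad(\delta\downarrow0),
\]
locally uniformly. By Lemma \ref{lem:fields}, $\W(\Gb)$ contains $\pm\sigma(b_i\cdot x+c_0)e_i$. It therefore contains $h(\cdot,t)$ for all $h\in\h_B$, and $\G_B\subset\Gb$. The reverse inclusion holds because $\G_B$ contains the translations.

For Swish, $\sigma(y)=y/(1+e^{-y})$, and $\sigma(y)e^{-y/2}=y/(2\cosh(y/2))$ is odd and integrable. For GELU, $\sigma(y)=y\Phi(y)$, where $\Phi$ is the standard normal distribution function. Then
\[
\int_\R y\Phi(y)e^{-qy}\,dy=-\frac{d}{dq}\frac{e^{q^2/2}}{q}=(q^{-2}-1)e^{q^2/2},
\]
which vanishes at $q=1$. In both cases, $\sigma_-=0$. \qed

\subsection{Proof of Theorem \ref{thm:res}}

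Choose an element of $\Sb$ within $\epsilon/2$ of $F$. After rescaling time, it is the flow of $x'=\bs(Bx+\gamma(t))$ on $[0,aT]$, followed by a translation by $d$. Take $L=\lfloor aT/\tau\rfloor$ and $\gamma_l=\gamma(l\tau)$. The resulting ResNet is the explicit Euler scheme, which converges uniformly on $D$ as $\tau\to0$ \cite[Section 5.5]{KMM}. The argument with gains is the same. \qed

\appendix
\section{Proof of Proposition \ref{prop:test}}\label{app}

\emph{The case $N=2$.} Neither two-point controllability nor \eqref{osc} is affected by multiplying a row of $B$ by a positive number, or by conjugating $B$ by an invertible diagonal matrix. If $B_{12}B_{21}\ge0$, we can make both entries nonnegative. The closed positive quadrant is then invariant under $\Gamma$, and both conditions fail. Otherwise, we may assume that
\[
B=\begin{pmatrix}a_1&-1\\1&a_2\end{pmatrix},
\]
and we may still replace $(a_1,a_2)$ by $(sa_1,a_2/s)$ with $s>0$. Condition \eqref{osc} becomes $|a_1a_2|<1$.

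If it holds, we arrange that $\theta|a_1|,\theta|a_2|<1$ for some $\theta>1$. Let $z\ne0$. Where $|z_1|\le\theta|z_2|$, the field $X_1z$ is horizontal with the sign of $-z_2$. Where $|z_2|\le\theta|z_1|$, the field $X_2z$ is vertical with the sign of $z_1$. We can therefore travel counterclockwise around each square $\max_i|z_i|=r$. By turning early or late at a corner, we can pass to any square with $r'\in[r/\theta,\theta r]$. Hence $\Gamma z=\R^2\setminus\{0\}$.

If it fails, we arrange that $|a_1|,|a_2|\ge1$. For $\{i,k\}=\{1,2\}$, the map $e^{tX_i}$ keeps $z_k$ and replaces $z_i$ by
\[
\tilde z_i=e^{a_it}z_i\pm\frac{e^{a_it}-1}{a_i}z_k .
\]
If $a_i\le-1$, then $|\tilde z_i|\le\max(|z_1|,|z_2|)$. If $a_i\ge1$ and $|z_i|\ge|z_k|$, then $|\tilde z_i|\ge|z_i|$. So the maximum norm cannot increase when $a_1,a_2<0$, and it cannot decrease when $a_1,a_2>0$. When $a_i>0>a_k$, the set $\{|z_k|\le|z_i|\}$ is invariant. In each case, some nonzero orbit is not dense.

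\emph{The general case.} Assume that $B$ is invertible and irreducible, and that \eqref{osc} holds for $i,j$. Put $V=\operatorname{span}\{e_i,e_j\}$ and $V'=b_i^\perp\cap b_j^\perp$. The corresponding $2\times2$ block of $B$ has positive determinant, so $\R^N=V\oplus V'$. The matrices $X_i,X_j$ vanish on $V'$ and act on $V$ as in the case $N=2$. Thus
\begin{equation}\label{plane}
\Gamma x\supset(x+V)\setminus V'\qquad(x\notin V').
\end{equation}

Fix $z\ne0$, and let $Y$ be the closure of $\Gamma z\setminus V'$. This set is nonempty, because $\Gamma z$ spans $\R^N$ by Lemma \ref{lem:lie}. It is invariant under $\Gamma$: for $x\notin V'$, analyticity gives $e^{tX_k}x\notin V'$ outside a discrete set of $t$. By \eqref{plane}, the subspace
\[
Z=\{v\in\R^N\mid Y+\R v\subset Y\}
\]
contains $V$. For $x\in Y$, $v\in Z$ and $s\in\R$,
\[
Y\ni e^{tX_k}\Bigl(x+\frac st\,v\Bigr)-\frac st\,v\longrightarrow x+sX_kv\qquad(t\downarrow0).
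\]
Hence $Z$ is invariant under every $X_k$. By Lemma \ref{lem:lie}, $Z=\R^N$. Therefore $Y=\R^N$, and $\Gamma z$ is dense.

\emph{Symmetric matrices.} If $B=B^\top$, then $\frac{d}{dt}(z^\top Bz)=2(b_i\cdot z)^2\ge0$ along $z'=X_iz$. So every superlevel set of $z^\top Bz$ is invariant under $\Gamma$. If $B\ne0$, one of these sets is a proper closed set containing a nonzero point. If $B=0$, then $\Gamma=\{I\}$. \qed

\end{document}
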